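\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\sg}{\bm{\sigma}}

\title{Detecting a Planted Partition in Sparse Multi-Layer Networks\\ without Counting Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several sparse networks and a matrix of covariates, observed on the same subjects, can together reveal a hidden bi-partition that none of them reveals alone. Chatterjee, Nandy and Sadhu located the sharp threshold for detecting and weakly recovering this partition. We give a short, self-contained proof of both results. Above the threshold, the analysis of intersecting cycles and paths is replaced by one conditional mean and variance computation, applied recursively while blocks of vertices are held out. The recursion produces a matrix in polynomial time. Its Frobenius norm gives a consistent test, and rounding one of its columns gives weak recovery. Below the threshold, one standard second moment bound gives both impossibility statements.
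\end{abstract}

\section{Introduction}
A population is often observed through several kinds of relationship, such as friendship, collaboration and trade, together with measurements on each individual. A basic question about such multi-layer data is whether they contain any trace of a division into communities. The contextual multi-layer stochastic block model of Ma and Nandy \cite{MN} is a setting in which this question has an exact answer.

Fix an integer $m$ and constants $d_k>0$, $0\le\lambda_k\le\sqrt{d_k}$ for $k\in[m]$, and $\mu\ge0$. Draw $\sg$ uniformly from $\{\pm1\}^n$ and, independently, $\bm u\sim \mathrm N(0,I_p)$. We observe the adjacency matrices $A^{(1)},\dots,A^{(m)}$ of $m$ graphs on $[n]$ and a $p\times n$ matrix $B$. Given $(\sg,\bm u)$, their entries are independent, with
\begin{equation}\label{eq:model}
A^{(k)}_{ij}\sim\mathrm{Bernoulli}\Big(\frac{d_k+\lambda_k\sqrt{d_k}\,\sigma_i\sigma_j}{n}\Big)\quad(i<j),
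\qquad
B_{qi}\sim \mathrm N\Big(\sqrt{\frac{\mu}{n}}\,\sigma_iu_q,\,1\Big).
\end{equation}
We let $n\to\infty$ with $n/p\to\gamma\in(0,\infty)$, and put
\[
\Lambda:=\lambda_1^2+\dots+\lambda_m^2,\qquad t:=\Lambda+\mu^2/\gamma .
\]
Throughout, $n$ is sufficiently large, $C$ is a constant that depends only on the fixed parameters and may change from line to line, and $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

\subsection{Survey of earlier proofs}
For one network without covariates, the threshold was predicted in \cite{DKMZ} and established in \cite{MNS15,Mas,MNS18}. Covariates were added in \cite{DMMS} for diverging degrees and by Lu and Sen \cite{LS} for bounded degrees. Chatterjee, Nandy and Sadhu \cite{CNS} showed that $t=1$ is the threshold in the model \eqref{eq:model}. Their test rests on Poisson and Gaussian limits for cycle counts in a factor graph, obtained from moments of all orders and Wick's formula. Their estimator needs a separate count of intersecting self-avoiding walks, followed by a semidefinite program.

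Gong, Huang and Li \cite{GHL} extended the threshold to layers with noisy labels and gave polynomial time procedures. They use weighted counts of decorated cycles and paths, whose correlations are analysed in their Section 4 and Appendices B and C. Mixed cycles are also the tool in recent work on a heterogeneous single-layer model \cite{LM}.

Several of our ingredients are borrowed. Our matrix is a sum over self-avoiding walks, as in \cite{Mas,MNS18,HS}, and the sources of data are given different weights, as in \cite{GHL}. Restricting to walks that visit distinct blocks, and computing the sum by a recursion over subsets, is the color coding of \cite{AYZ}. It was used in \cite{HS,DHS,GHL} to reduce running time. Our one-step computation is that of the linearized cavity method \cite{DKMZ,DMMS}, and holding out vertices is a known way to refine a good initial partition \cite{LZ}. Below the threshold we claim no new idea: we use the truncated second moment method of \cite{MNS15,DMMS,PWBM,LS,CNS}, and pass from it to recovery in the manner of \cite{BMNN,WX}.

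The step that we have not seen elsewhere is to use the subset recursion as the \emph{proof}. It makes the independence assumed by the cavity method exact, so that the ways in which two walks can intersect never have to be considered.

\subsection{Summary of results}
\begin{enumerate}
\item Section \ref{sec:test} treats the detection threshold, which is Theorem 2.1 of \cite{CNS}. The proof above the threshold uses only means and variances of sums of independent random variables. It needs no limit theorem and no enumeration of subgraphs.
\item Section \ref{sec:rec} treats the weak recovery threshold, which is Theorem 3.1 of \cite{CNS}. It follows from the same estimates with a few additional lines.
\end{enumerate}
The appendices contain complete proofs, which invoke no result from the papers above. The assumption $d_k>1$ made in \cite{CNS} is not needed.

\section{Testing for the Planted Partition}\label{sec:test}
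Write $\Pro_1$ for the law \eqref{eq:model}, and $\Pro_0$ for the law with the same $d_k$ but with all $\lambda_k$ and $\mu$ replaced by zero. The corresponding expectations are $\E_1$ and $\E_0$. We test
\[
H_0:\ \text{the data have law }\Pro_0\qquad\text{against}\qquad H_1:\ \text{the data have law }\Pro_1 .
\]

\begin{thm}\label{thm:det}
If $t<1$, then $\Pro_1$ is contiguous to $\Pro_0$. If $t>1$, then $\Pro_1$ and $\Pro_0$ are asymptotically mutually singular.
\end{thm}

The proof is in Appendix \ref{app:det}. In the rest of this section we assume $t>1$ and construct the test.

\paragraph{The Held-Out Iteration and the Test.}
Let $\rho$ be the larger root of $x^2-\Lambda x-\mu^2/\gamma$. This polynomial equals $1-t<0$ at $x=1$, so $\rho>1$. Fix an integer $M\ge2$ and a number $\eta$ with
\begin{equation}\label{eq:eta}
\frac{M}{(M-1)\rho}<\eta<1 .
\end{equation}
Let $\ell$ be the least even integer with $\eta^\ell\le n^{-2}$, and let $K=M\ell$. Both are $O(\log n)$.

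We regard both subjects and covariates as vertices. Keep a set $V_1$ of $N_1=K\lfloor n/K\rfloor$ subjects and a set $V_2$ of $N_2=K\lfloor p/K\rfloor$ covariates. Split $V=V_1\sqcup V_2$ into fixed \emph{blocks} $J_1,\dots,J_K$, each with $N_1/K$ subjects and $N_2/K$ covariates. Let $P_c$ be the coordinate projection of $\mathbb R^V$ onto $J_c$. Collect the data in the symmetric $V\times V$ matrix $Y$ with entries
\[
Y_{ij}=\sum_{k=1}^m\frac{\lambda_k}{\sqrt{d_k}}\Big(A^{(k)}_{ij}-\frac{d_k}{n}\Big)\quad(i\ne j\in V_1),
\qquad
Y_{iq}=\sqrt{\frac\mu n}\,B_{qi}\quad(i\in V_1,\ q\in V_2),
\]
and with zeros on the diagonal and on $V_2\times V_2$. The action of $Y$ on the signal will be described by
\[
H:=\frac1n\begin{pmatrix}\Lambda N_1&\mu\sqrt{N_1N_2}\\ \mu\sqrt{N_1N_2}&0\end{pmatrix}
\longrightarrow\begin{pmatrix}\Lambda&\mu/\sqrt\gamma\\ \mu/\sqrt\gamma&0\end{pmatrix}.
\]
The largest eigenvalue $\rho_n$ of $H$ is also its operator norm, and $\rho_n\to\rho$.

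For $U\subseteq[K]$ with $|U|\ge K-\ell$, define a $V\times V$ matrix $X^U$ by
\begin{equation}\label{eq:rec}
X^U=\frac{K}{|U|}\sum_{c\in U}P_c\quad\text{if }|U|=K-\ell,
\qquad
X^U=\frac{K}{\rho_n|U|}\sum_{c\in U}P_c\,Y\,X^{U\setminus\{c\}}\quad\text{otherwise}.
\end{equation}
Let $\Sh$ be the $V_1\times V_1$ submatrix of $X^{[K]}$, padded with zeros to size $n\times n$. There are at most $2^K=n^{O(1)}$ sets $U$, so $\Sh$ can be computed in polynomial time. \emph{The test rejects $H_0$ when $\|\Sh\|>1/4$.}

The recursion \eqref{eq:rec} is a power iteration for $Y/\rho_n$ in which each block is updated from an iterate that has never seen that block. Each step preserves the leading signal direction and multiplies the squared norm of the noise by about $1/\rho$. The terms of the sum over $c$ are strongly dependent, but they occupy disjoint rows, so their squared norms simply add. This leads to the following theorem, proved in Appendix \ref{app:mom}.

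\begin{thm}\label{thm:mom}
Let $t>1$. There are deterministic numbers $\theta_n\ge\frac12-o(1)$ such that:
\begin{enumerate}
\item under $H_0$, $\ \E_0\|\Sh\|^2\le C/n$;
\item under $H_1$, $\ \E_1\big(n^{-1}\sg^\top\Sh\sg-\theta_n\big)^2\le C(\log n)^3/n$.
\end{enumerate}
\end{thm}

\section{Weak Recovery of the Partition}\label{sec:rec}
An estimator is a possibly randomized function $\hat\sg$ of the data with values in $\mathbb R^n$, normalized so that $\|\hat\sg\|^2\le n$.

\begin{defn}[\cite{CNS}]
Weak recovery is possible if some estimator satisfies $\liminf_n n^{-1}\E_1|\langle\hat\sg,\sg\rangle|>0$.
\end{defn}

\begin{thm}\label{thm:recov}
If $t<1$, then $n^{-1}\E_1|\langle\hat\sg,\sg\rangle|\to0$ for every estimator. If $t>1$, then weak recovery is possible, by a $\{\pm1\}^n$-valued estimator computable in polynomial time.
\end{thm}

The proof is in Appendix \ref{app:recov}.

\subsection{Weak recovery by rounding a column}
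Theorem \ref{thm:mom} shows that $\Sh$ has a large inner product with $\sg\sg^\top$. For estimation we also need $\Sh$ itself not to be too large. This is proved in Appendix \ref{app:frob}.

\begin{lem}\label{lem:frob}
If $t>1$, then $\E_1\|\Sh\|^2\le C$.
\end{lem}

Draw $j$ uniformly from $[n]$ and $\zeta$ uniformly from $[-1,1]$, independently of each other and of the model. For a small constant $\varepsilon>0$, our estimator is
\begin{equation}\label{eq:est}
\hat\sigma_i:=\operatorname{sgn}\big(\varepsilon n\Sh_{ij}+\zeta\big),\qquad i\in[n].
\end{equation}

\section{Conclusion and Limitations}
Both thresholds follow from the one-step estimate of Lemma \ref{lem:step} when $t>1$, and from the second moment bound of Lemma \ref{lem:second} when $t<1$. The argument bypasses the limit laws of the cycle counts, so it does not reprove those laws or the expansion of the log-likelihood ratio that \cite{CNS} derives from them. As in \cite{CNS}, the procedures use the model parameters, and the case $t=1$ is not treated. The exponent in our running time grows as $t$ decreases to $1$.

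\appendix

\section{Proof of Theorem \ref{thm:det}}\label{app:det}
\subsection{Proof of the lower bound}
Let $t<1$. Choose $\delta>0$ and $t'$ with $\Lambda+(1+\delta)\mu^2/\gamma<t'<1$. The event $\mathcal S=\{\|\bm u\|^2\le(1+\delta)p\}$ has probability $1-o(1)$. Let $L_{\sg,\bm u}$ be the density with respect to $\Pro_0$ of the law of the data given $(\sg,\bm u)$, and put $L_{\sg}=\E_{\bm u}[L_{\sg,\bm u}\mathbf 1_{\mathcal S}]$.

\begin{lem}\label{lem:second}
Let $\sg,\bm\tau$ be independent and uniform on $\{\pm1\}^n$, and let $R=\langle\sg,\bm\tau\rangle/\sqrt n$. Then
\[
\E_{\sg,\bm\tau}\big[(1+R^2)\,\E_0[L_{\sg}L_{\bm\tau}]\big]\le C .
\]
\end{lem}

\begin{proof}
In $L^2(\mathrm{Bernoulli}(r))$, the densities of $\mathrm{Bernoulli}(r+a)$ and $\mathrm{Bernoulli}(r+b)$ have inner product $1+ab/(r(1-r))$. In $L^2(\mathrm N(0,1))$, the densities of $\mathrm N(a,1)$ and $\mathrm N(b,1)$ have inner product $e^{ab}$. Hence
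\begin{align*}
\E_0[L_{\sg,\bm u}L_{\bm\tau,\bm u'}]
&=\exp\Big(\frac{\mu R}{\sqrt n}\langle\bm u,\bm u'\rangle\Big)\prod_{k=1}^m\prod_{i<j}\Big(1+\frac{\lambda_k^2\,\sigma_i\tau_i\sigma_j\tau_j}{n-d_k}\Big)\\
&\le\exp\Big(\frac{\mu R}{\sqrt n}\langle\bm u,\bm u'\rangle+\frac{\Lambda+o(1)}{2}R^2\Big),
\end{align*}
by $1+x\le e^x$ and $\sum_{i<j}\sigma_i\tau_i\sigma_j\tau_j\le nR^2/2$. Integrating over all $\bm u'\sim\mathrm N(0,I_p)$ replaces the first term in the exponent by $\mu^2R^2\|\bm u\|^2/(2n)$. Integrating next over $\bm u$ on $\mathcal S$ gives $\E_0[L_{\sg}L_{\bm\tau}]\le e^{t'R^2/2}$.

Fix $a\in(t',1)$, so that $(1+R^2)e^{t'R^2/2}\le Ce^{aR^2/2}$. With $g$ an independent standard Gaussian,
\[
\E e^{aR^2/2}=\E e^{\sqrt a\,gR}=\E\cosh^n\big(g\sqrt{a/n}\big)\le\E e^{ag^2/2}=(1-a)^{-1/2}.\qedhere
\]
\end{proof}

The lemma gives $\E_0(\E_{\sg}L_{\sg})^2\le C$. For events $E_n$ determined by the data, the Cauchy--Schwarz inequality therefore yields
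\[
\Pro_1(E_n)\le\Pro_1(\mathcal S^c)+\E_0\big[\mathbf 1_{E_n}\E_{\sg}L_{\sg}\big]\le o(1)+\sqrt{C\,\Pro_0(E_n)} .
\]
This is contiguity.\qed

\subsection{Proof of the upper bound}
Let $t>1$. Theorem \ref{thm:mom}(1) and Markov's inequality give $\Pro_0(\|\Sh\|>1/4)\to0$. Since $\|\Sh\|\ge n^{-1}\sg^\top\Sh\sg$, Theorem \ref{thm:mom}(2) gives $\Pro_1(\|\Sh\|>1/4)\to1$.\qed

\section{Proof of Theorem \ref{thm:mom}}\label{app:mom}
Put $z_v=\sigma_v$ for $v\in V_1$ and $z_v=u_v$ for $v\in V_2$. These variables are independent and symmetric, with $\E z_v^2=1$ and $\E z_v^4\le3$. Let $Z$ be the $V\times2$ matrix with entries $Z_{v\alpha}=z_v\mathbf 1\{v\in V_\alpha\}/\sqrt{N_\alpha}$.

Let $\kappa_{vw}$ be $\Lambda/n$ for two subjects, $\mu/n$ for a subject and a covariate, and $0$ for two covariates. Under $\Pro_1$, given $z$, the entries $Y_{vw}$ indexed by unordered pairs $v\ne w$ are independent, the law of $Y_{vw}$ depends on $z$ only through $(z_v,z_w)$, and \eqref{eq:model} gives
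\begin{equation}\label{eq:Y}
\E_1[Y_{vw}\mid z]=\kappa_{vw}z_vz_w,\qquad \Var_1(Y_{vw}\mid z)\le\kappa_{vw}+\kappa'_{vw}z_vz_w .
\end{equation}
Here $\kappa'_{vw}=n^{-1}\sum_k\lambda_k^3/\sqrt{d_k}$ for two subjects, and $\kappa'_{vw}=0$ otherwise. Under $\Pro_0$ the entries are independent and centered, with variance at most $\kappa_{vw}$.

We measure noise in a weighted norm. Give each subject the weight $\pi_v=1$ and each covariate the weight $\pi_v=\mu/\rho$ (or $\pi_v=1$ if $\mu=0$). For a matrix $x$ with rows $(x_v)_{v\in V}$, put $\|x\|_\pi^2=\sum_v\pi_v\|x_v\|^2$. This is within constant factors of $\|x\|^2$. The weights are chosen so that
\begin{equation}\label{eq:pi}
K\sum_{v\in J_c}\pi_v\kappa_{vw}\le(\rho+o(1))\,\pi_w\qquad(w\notin J_c).
\end{equation}
Indeed, for a subject $w$ the left side tends to $\Lambda+\mu^2/(\gamma\rho)=\rho$, and for a covariate $w$ it is at most $\mu\le\rho\pi_w$.

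Call a matrix $x$ with rows indexed by $V$ \emph{blind to $J_c$} if its rows in $J_c$ vanish and its entries are polynomials in the variables $z_v$ and $Y_{vw}$ with $v,w\notin J_c$.

\begin{lem}[One step]\label{lem:step}
Let $x$ be blind to $J_c$, and let $y=P_cYx$. Then
\begin{align}
K\,\E_1\|y\|_\pi^2&\le(\rho+o(1))\,\E_1\|x\|_\pi^2+C\,\E_1\|Z^\top x\|^2,\label{eq:noise}\\
\E_1\|KZ^\top y-HZ^\top x\|^2&\le\frac{CK}{n}\,\E_1\big[\|x\|_\pi^2+\|Z^\top x\|^2\big].\label{eq:signal}
\end{align}
If $x$ is a function of $Y$ alone, then also $K\,\E_0\|y\|_\pi^2\le(\rho+o(1))\,\E_0\|x\|_\pi^2$. The terms $C$ and $o(1)$ do not depend on $x$ or $c$.
\end{lem}

\begin{proof}
All the squared norms add over columns, so we may assume that $x$ is a vector. Condition on all $z_v$ and $Y_{vw}$ with $v,w\notin J_c$, and write $\E'$ for the conditional expectation under $\Pro_1$. This fixes $x$ and $Z^\top x$. It leaves the pairs $(z_v,y_v)$, $v\in J_c$, independent, and each such $z_v$ keeps its original law. For $v\in J_c\cap V_\alpha$ put
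\[
g_v=\sum_{w\notin J_c}\kappa_{vw}z_wx_w=\frac{(HZ^\top x)_\alpha}{\sqrt{N_\alpha}},\qquad h_v=\sum_{w\notin J_c}\kappa_{vw}x_w^2 .
\]
Then $g_v^2\le C\|Z^\top x\|^2/n$ and $h_v\le C\|x\|_\pi^2/n$.

Given $z_v$ as well, $y_v=\sum_{w\notin J_c}Y_{vw}x_w$ is a sum of independent terms. By \eqref{eq:Y}, its mean is $z_vg_v$ and its variance is at most $h_v+z_v\sum_{w\notin J_c}\kappa'_{vw}z_wx_w^2$. Averaging over $z_v$, whose odd moments vanish, gives
\[
\E'[y_v^2]\le g_v^2+h_v,\qquad \E'[z_vy_v]=g_v,\qquad \E'[z_v^2y_v^2]\le3g_v^2+h_v .
\]
Multiply the first bound by $K\pi_v$ and sum over $v\in J_c$. By \eqref{eq:pi} and $K|J_c|\le Cn$, this proves \eqref{eq:noise}. Under $\Pro_0$ the conditional second moment of $y_v$ is at most $h_v$, and the same summation proves the claim about $\E_0$.

Finally, $(KZ^\top y)_\alpha=KN_\alpha^{-1/2}\sum_{v\in J_c\cap V_\alpha}z_vy_v$ is a sum of $N_\alpha/K$ conditionally independent terms. Its conditional mean is $(HZ^\top x)_\alpha$, and its conditional variance is at most $K\max_v(3g_v^2+h_v)$. This proves \eqref{eq:signal}.
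\end{proof}

We now apply the lemma to \eqref{eq:rec}. For $0\le s\le\ell$, write $X_s$ for $X^U$ with $|U|=K-\ell+s$. The blocks are exchangeable, so the expectations below do not depend on the choice of $U$. Unrolling \eqref{eq:rec} shows that $X_s$ is a deterministic multiple of
\begin{equation}\label{eq:unroll}
\sum_{c_0,\dots,c_s\in U\text{ distinct}}P_{c_0}YP_{c_1}Y\cdots YP_{c_s}.
\end{equation}
In particular, $X^{U\setminus\{c\}}D$ is blind to $J_c$ both for $D=I$ and for $D=Z$. The summands in \eqref{eq:rec} occupy disjoint rows, so for $|U|>K-\ell$,
\[
\|X^UD\|_\pi^2=\frac{K}{\rho_n^2|U|}\cdot\frac1{|U|}\sum_{c\in U}K\,\big\|P_cYX^{U\setminus\{c\}}D\big\|_\pi^2 .
\]
Since $K/|U|\le M/(M-1)$ and $\rho_n\to\rho$, the bounds \eqref{eq:noise} and \eqref{eq:eta} give
\begin{equation}\label{eq:contract}
\E_1\|X_{s+1}D\|_\pi^2\le\eta\,\E_1\|X_sD\|_\pi^2+C\,\E_1\|Z^\top X_sD\|^2,\qquad D\in\{I,Z\},\quad 0\le s<\ell .
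\end{equation}
In the same way, $\E_0\|X_{s+1}\|_\pi^2\le\eta\,\E_0\|X_s\|_\pi^2$.

\subsection{Proof of Theorem \ref{thm:mom}(1)}
The matrix $X_0$ is diagonal with entries in $[0,2]$, so $\|X_0\|_\pi^2\le Cn$. Therefore
\[
\E_0\|\Sh\|^2\le\E_0\|X_\ell\|_\pi^2\le Cn\,\eta^\ell\le C/n .
\]
This proves part (1).\qed

\subsection{Proof of Theorem \ref{thm:mom}(2)}
Let $\bar H=H/\rho_n$, which has operator norm $1$, and put
\[
\beta_s=\E_1\|X_sZ\|_\pi^2,\qquad \Delta_s=\big(\E_1\|Z^\top X_sZ-\bar H^s\|^2\big)^{1/2}.
\]
Note that $\E_1\|Z^\top X_sZ\|^2\le4+2\Delta_s^2$. Since $\E_1\|Z\|^2=2$, we have $\beta_0\le C$. The matrix $Z^\top X_0Z$ is diagonal, and its diagonal entries are $1$ and an average of at least $N_2/2$ of the variables $u_q^2$. Hence $\Delta_0\le C/\sqrt n$.

For $|U|=K-\ell+s+1$ and $x_c=X^{U\setminus\{c\}}Z$, the recursion \eqref{eq:rec} gives
\[
Z^\top X^UZ-\bar H^{s+1}=\frac1{|U|}\sum_{c\in U}\Big[\bar H\big(Z^\top x_c-\bar H^s\big)+\frac1{\rho_n}\big(KZ^\top P_cYx_c-HZ^\top x_c\big)\Big].
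\]
Apply the triangle inequality in $L^2$ and \eqref{eq:signal} to this identity, and take $D=Z$ in \eqref{eq:contract}. For some constant $C_0\ge\beta_0$ we obtain
\[
\Delta_{s+1}\le\Delta_s+C_0\sqrt{K/n}\,\big(1+\beta_s+\Delta_s^2\big)^{1/2},\qquad
\beta_{s+1}\le\eta\beta_s+C_0(1+\Delta_s^2).
\]
Let $C_1=2C_0/(1-\eta)$. If $\beta_s\le C_1$ and $\Delta_s\le1$, then $\beta_{s+1}\le C_1$ and $\Delta_{s+1}\le\Delta_s+C_0\sqrt{(2+C_1)K/n}$. Since $\Delta_0\to0$ and $\ell\sqrt{K/n}\to0$, the condition $\Delta_s\le1$ persists for all $\ell$ steps. By induction,
\begin{equation}\label{eq:bounds}
\beta_s\le C_1\quad\text{and}\quad\Delta_s\le C(s+1)\sqrt{K/n}\qquad(0\le s\le\ell).
\end{equation}
The $(1,1)$ entry of $Z^\top X_\ell Z$ is $\sg^\top\Sh\sg/N_1$, and $\Delta_\ell^2\le C(\log n)^3/n$. So the claimed bound holds with $\theta_n=(N_1/n)(\bar H^\ell)_{11}$.

It remains to bound $\theta_n$ from below. Let $e$ be a unit vector with $\bar He=e$. Then $|e_2|=|\bar H_{21}e_1|\le|e_1|$. Since $\ell$ is even, both eigenvalues of $\bar H^\ell$ are nonnegative, and so $(\bar H^\ell)_{11}\ge e_1^2\ge1/2$.\qed

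\section{Proof of Theorem \ref{thm:recov}}\label{app:recov}
Suppose $t<1$. In the notation of Appendix \ref{app:det}, let $\Gamma=\E_{\sg}[L_{\sg}\,\sg\sg^\top]$. By Lemma \ref{lem:second},
\[
\E_0\|\Gamma\|^2=\E_{\sg,\bm\tau}\big[nR^2\,\E_0[L_{\sg}L_{\bm\tau}]\big]\le Cn .
\]
Since $\|\hat\sg\|^2\le n$, every estimator satisfies
\[
\frac{\E_1\langle\hat\sg,\sg\rangle^2}{n^2}\le\Pro_1(\mathcal S^c)+\frac{\E_0[\hat\sg^\top\Gamma\hat\sg]}{n^2}\le o(1)+\frac{\E_0\|\Gamma\|}{n}\longrightarrow0 ,
\]
which proves the first assertion.

Suppose $t>1$, and let $\hat\sg$ be given by \eqref{eq:est}. For real $a$, the mean of $\operatorname{sgn}(a+\zeta)$ is $a$ clipped to $[-1,1]$, which differs from $a$ by at most $a^2$. Averaging over $\zeta$ and then over $j$ gives
\[
\frac1n\E_1|\langle\hat\sg,\sg\rangle|\ge\frac1n\E_1\big[\sigma_j\langle\hat\sg,\sg\rangle\big]
\ge\frac{\varepsilon}{n}\,\E_1[\sg^\top\Sh\sg]-\varepsilon^2\,\E_1\|\Sh\|^2
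\ge\frac\varepsilon2-C\varepsilon^2-o(1),
\]
by Theorem \ref{thm:mom}(2) and Lemma \ref{lem:frob}. Taking $\varepsilon=1/(4C)$ proves weak recovery. For each $n$, some fixed value of $(j,\zeta)$ does at least as well as the average, so a deterministic estimator also exists.\qed

\section{Proof of Lemma \ref{lem:frob}}\label{app:frob}
Reversing the sequence $c_0,\dots,c_s$ in \eqref{eq:unroll} shows that $X_s$ is symmetric. Hence $\E_1\|Z^\top X_s\|^2=\E_1\|X_sZ\|^2\le C$ by \eqref{eq:bounds}. With $D=I$, the bound \eqref{eq:contract} becomes $\E_1\|X_{s+1}\|_\pi^2\le\eta\,\E_1\|X_s\|_\pi^2+C$. Therefore
\[
\E_1\|\Sh\|^2\le\E_1\|X_\ell\|_\pi^2\le Cn\,\eta^\ell+\frac{C}{1-\eta},
\]
which is bounded.\qed

\begin{thebibliography}{99}
\bibitem{AYZ} N. Alon, R. Yuster and U. Zwick. Color-coding. \emph{J. ACM} 42, 1995.
\bibitem{BMNN} J. Banks, C. Moore, J. Neeman and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. \emph{COLT}, 2016. arXiv:1607.01760.
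\bibitem{CNS} A. Chatterjee, S. Nandy and R. Sadhu. Detecting planted partition in sparse multi-layer networks. arXiv:2209.07554.
\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore and L. Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E} 84, 2011.
\bibitem{DMMS} Y. Deshpande, A. Montanari, E. Mossel and S. Sen. Contextual stochastic block models. \emph{NeurIPS}, 2018. arXiv:1807.09596.
\bibitem{DHS} J. Ding, S. B. Hopkins and D. Steurer. Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. \emph{NeurIPS}, 2020. arXiv:2008.13735.
\bibitem{GHL} S. Gong, D. Huang and Z. Li. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.
\bibitem{HS} S. B. Hopkins and D. Steurer. Bayesian estimation from few samples: community detection and related problems. arXiv:1710.00264.
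\bibitem{LM} T. Le Minh. Learning from multiple networks at the community recovery boundary. arXiv:2612.46457.
\bibitem{LZ} J. Lei and L. Zhu. A generic sample splitting approach for refined community recovery in stochastic block models. arXiv:1411.1469.
\bibitem{LS} C. Lu and S. Sen. Contextual stochastic block model: sharp thresholds and contiguity. \emph{J. Mach. Learn. Res.} 24, 2023. arXiv:2011.09841.
\bibitem{MN} Z. Ma and S. Nandy. Community detection with contextual multilayer networks. \emph{IEEE Trans. Inform. Theory} 69, 2023.
\bibitem{Mas} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. \emph{STOC}, 2014.
\bibitem{MNS15} E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{MNS18} E. Mossel, J. Neeman and A. Sly. A proof of the block model threshold conjecture. \emph{Combinatorica} 38, 2018. arXiv:1311.4115.
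\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2018.
\bibitem{WX} Y. Wu and J. Xu. Statistical problems with planted structures: information-theoretical and computational limits. arXiv:1806.00118.
\end{thebibliography}

\end{document}
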